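# BEYOND DISTRIBUTION RECOVERY: A SHORT PROOF THAT THREE VARIANCE REGIMES IDENTIFY SIGNED CAUSAL EFFECTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The mean and variance of a random causal slope do not in general determine its expected positive and negative parts. Anonymous (2026) proved that three environments, differing only in the unknown scale of a symmetric treatment disturbance, identify both parts despite latent confounding, under separability and regularity conditions. We give a simpler, self-contained proof of this theorem with all its explicit formulas. One binomial expansion yields the slope moments and the scales. The formula for the mean absolute slope then follows from a change of variables, because one observable function is an average of dilations of another. The proof needs no independence lemma, no preliminary identification theorem and no Fourier representation of absolute moments. It also shows that three of the theorem's four conclusions hold without the separability assumption.

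## 1 INTRODUCTION

Why should three levels of treatment volatility reveal how much of a causal effect is negative? For a random slope $B$ with known mean, the question amounts to finding $\mathbb E|B|$. Anonymous (2026), hereafter *the source*, answers it in its main result, Theorem 3. Fourth cumulants determine the unknown disturbance scales, products of characteristic-function ratios remove the confounded baseline, and $\mathbb E|B|$ is a ratio of two integrals.

The source's proof, the only one known to us, has seven steps. It first proves that the outcome is a sum of independent variables and calls on a separate theorem for the first two slope moments. It then recovers the scales and two latent distributions, and converts their absolute moments into Fourier integrals. We instead average over the disturbance at the outset, with the other latent variables held fixed, and read the formulas off the result.

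**Contributions.** **First, one expansion for all the moment claims.** The mean slope, its second moment, its amplitude dispersion and the scales come from expanding a binomial. **Second, a dilation in place of distribution recovery.** The ratio of the two integrals is found without evaluating either one. **Third, a weaker hypothesis.** Independence of the baseline and the slope's magnitude is used only in the last branch of the theorem. As a consequence, fourth moments can certify a negative effect even when that independence fails.

The complete proof is Appendix A.1. Two devices are retained from the source, the vertex of a quadratic and a telescoping product, since the formulas to be proved are stated in terms of them.

## 2 MOTIVATION: DILATIONS AND THE MEAN ABSOLUTE EFFECT

**A model without a baseline.** Let $X=\eta$ and $Y=B\eta$, where $\eta$ is symmetric, standardized and independent of $B$. The characteristic functions satisfy $\varphi_Y(u)=\mathbb E[\varphi_X(|B|u)]$. The functional
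$$J(\varphi)=\int_0^\infty \frac{1-\varphi(u)}{u^2}\,du$$
commutes with averaging, and replacing $\varphi(u)$ by $\varphi(bu)$ multiplies it by $b\ge0$. Hence $J(\varphi_Y)=\mathbb E|B|\,J(\varphi_X)$. What $J(\varphi_X)$ measures plays no role.

**What confounding adds.** With a baseline $C$ and a scale $s$, the outcome is $C+sB\eta$. In its second and fourth moments, $C$ never enters the highest power of $s$, however it depends on $B$. The slope moments should therefore be available without splitting the outcome into independent summands.

## 3 PROBLEM SETUP AND MODEL

**Notation.** We use the source's model and symbols. Everything is conditional on one pretreatment state $W=w$, which we suppress. The indices $e,f,\ell,h$ range over the environments being compared, each observed with positive probability at that state.

**Structural assignments.** The potential outcome is $Y(x)=A+Bx$. With $C=A+BU$, the treatment and outcome in environment $e$ are
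$$X_e=U+s_e\eta,\qquad Y_e=Y(X_e)=C+s_eB\eta. \tag{1}$$
The following assumptions are conditions (A1)–(A4) of the source's Theorem 3, with its condition on the scales.

**Assumption 1 (Stability and exclusion).** *The law of $(A,B,U,\eta)$ does not depend on $e$. The environment affects (1) only through an unknown constant $s_e\in(0,\infty)$.*

**Assumption 2 (Symmetric disturbance).** *The variable $\eta$ is symmetric about zero and independent of $(A,B,U)$, and $\mathbb E\eta^2=1$.*

**Assumption 3 (Separability).** *$C$ is independent of $|B|$.*

**Assumption 4 (Fourth moments).** *$U$, $C$, $B$ and $\eta$ have finite fourth moments.*

**Causal targets.** Put
$$\mu=\mathbb EB,\qquad q=\mathbb EB^2,\qquad \xi=\operatorname{Var}(B^2),\qquad t=\mathbb E|B|.$$
The signed effects are $P=\mathbb E[B_+]=(t+\mu)/2$ and $N=\mathbb E[(-B)_+]=(t-\mu)/2$.

**Observable information.** We observe the law of $(X_e,Y_e)$ for each $e$. Write $v_e=\operatorname{Var}(X_e)$, $c_e=\operatorname{Cov}(X_e,Y_e)$ and $r_e=\operatorname{Var}(Y_e)$. For $Z\in\{X,Y\}$, let $\varphi_{Z,e}(u)=\mathbb E\exp(iuZ_e)$. The fourth cumulant of a variable $T$ is $\kappa_4(T)=\mathbb E(T-\mathbb ET)^4-3\operatorname{Var}(T)^2$.

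## 4 IDENTIFICATION THEORY

We state the result in the detailed form given in Appendix A.2 of the source. The one change is that Assumption 3 is imposed only in (C3b).

**Theorem 1 (Point identification of the signed effects).** *Suppose that Assumptions 1, 2 and 4 hold and that at least three environments have pairwise distinct treatment variances, or equivalently pairwise distinct scales.*

*(C1) Whenever $v_e\ne v_f$,*
$$\mu=\frac{c_e-c_f}{v_e-v_f},\qquad q=\frac{r_e-r_f}{v_e-v_f}. \tag{2}$$

*(C2) For each $Z\in\{X,Y\}$, one polynomial $p_Z(v)=a_Zv^2+b_Zv+d_Z$ satisfies $p_Z(v_e)=\kappa_4(Z_e)$ for all $e$. Any three environments with distinct treatment variances determine it. Moreover, $a_X+3\ge1$ and*
$$\xi=\frac{a_Y-q^2a_X}{a_X+3}. \tag{3}$$

*(C3a)* Constant amplitude. *If $\xi=0$, then $B^2=q$ almost surely and $t=\sqrt q$.*

*(C3b)* Varying amplitude. *Suppose that $\xi>0$, that Assumption 3 holds, and that $\varphi_{X,e}$ and $\varphi_{Y,e}$ have no real zeros for some $e$. Then they have none for any $e$. At least one of $a_X,a_Y$ is nonzero, and whenever $a_Z\neq0$,*
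$$u_0:=\operatorname{Var}(U)=-\frac{b_Z}{2a_Z},\qquad s_e^2=v_e-u_0\quad\text{for all }e. \tag{4}$$
*For any $\ell,h$ with $v_\ell<v_h$, put $\varrho=\sqrt{(v_\ell-u_0)/(v_h-u_0)}=s_\ell/s_h\in(0,1)$. The limits*
$$\Psi_Z(u)=\lim_{n\to\infty}\prod_{j=0}^n\frac{\varphi_{Z,h}(\varrho^ju)}{\varphi_{Z,\ell}(\varrho^ju)},\qquad Z\in\{X,Y\}, \tag{5}$$
*exist for every real $u$ and are the characteristic functions of $s_h\eta$ and $s_hB\eta$, respectively. Finally,*
$$t=\frac{J_Y}{J_X},\qquad J_Z=\int_0^\infty\frac{1-\Re\Psi_Z(u)}{u^2}\,du, \tag{6}$$
*where both integrals are finite and $J_X>0$.*

*In both cases, $P=(t+\mu)/2$ and $N=(t-\mu)/2$ are point identified.*

**Signed effects without separability.** Since (C2) no longer requires Assumption 3, the classical fourth-moment inequality (see Berger, 1997) gives an observable bound under arbitrary dependence among $A$, $B$ and $U$.

**Corollary 2 (Fourth-moment bound).** *Under Assumptions 1, 2 and 4, with three distinct treatment variances and $q>0$, the identified quantities $\mu,q,\xi$ satisfy*
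$$t\ge\sqrt{\frac{q^3}{q^2+\xi}}.$$
*In particular, $P$ and $N$ are both positive whenever $q^3>\mu^2(q^2+\xi)$.*

For example, the source's baseline simulation design has $(\mu,q,\xi)=(0.4225,1.36,1.44)$ and $N\approx0.289$. Second moments leave $N$ anywhere in $[0,0.372]$. Corollary 2 gives $N\ge0.225$ without using characteristic functions.

## 5 COMPARISON OF THE TWO PROOFS

Part of the difference in length is due to the source's fuller exposition. Table 1 therefore compares the ingredients of the two arguments.

Table 1: The seven steps of the source's proof and their counterparts in Appendix A.1.

| Step | Ingredient in the source | Counterpart here |
|---|---|---|
| 1 | Proof that $C\perp B\eta$, by conditioning bounded Borel functions | Not needed for moments; the single line (10) for characteristic functions |
| 2 | Condition M, Proposition A.1 and Theorem 1 | The square of a binomial |
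| 3 | Additivity of cumulants, which rests on step 1 | The fourth power of the same binomial |
| 4 | Vertex of the cumulant quadratic | Retained |
| 5 | Telescoping product, then the uniqueness theorem for characteristic functions | Product retained; uniqueness theorem not used |
| 6 | Factorization of latent absolute moments and their Fourier representation | One change of variables |
| 7 | Comparison of two observationally equivalent models | Implied by the explicit formulas |

The main changes are in steps 1–3 and step 6. The source's cumulant identity for the outcome is false in general without separability. The expansion (9) shows that the discrepancy is linear in $s_e^2$ and so leaves the leading coefficient intact. This is why the more elementary calculation proves more.

## 6 RELATED WORK

**Identification from environmental variation.** The model and formulas (2)–(6) are those of Anonymous (2026). So is the observation that averaging over a symmetric disturbance removes the sign of $B$. The contrast for $\mu$ belongs to identification through heteroskedasticity (Rigobon, 2003; Lewbel, 2012), for which Milunovich (2026) gives a short unified treatment. Kivva et al. (2025) use changes in higher moments across environments. Those four works concern nonrandom coefficients. Kawakami & Tian (2026) study positive and negative parts of individual effects under conditional exogeneity.

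**Moments of random coefficients.** Reading coefficient moments from a polynomial in an observed regressor is standard (Beran & Hall, 1992; Hermann & Holzmann, 2021; Botosaru & Powell, 2026). Our first step applies this idea with $s_e^2$ as the variable. It is observed only up to a translation, which does not affect a leading coefficient.

**Characteristic functions and deconvolution.** The source credits the product device to heteroscedastic deconvolution (Meister et al., 2010), and it uses a Fourier formula for absolute moments (von Bahr, 1965; Pinelis, 2011). The substitution in our last step is the familiar one behind that formula. We apply it directly to the slope, so the formula and its normalizing integral are unnecessary.

## 7 LIMITATIONS AND CONCLUSION

A binomial expansion, a telescoping product and a change of variables prove the point-identification theorem in full. The argument simplifies the verification of the source's formulas and does not supply a different estimator, so the finite-sample difficulties reported there remain. The varying-amplitude branch still assumes separability and nonvanishing characteristic functions. We do not claim that the bound in Corollary 2 is sharp.

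## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been machine checked.

## A PROOFS OF THE IDENTIFICATION RESULTS

Section A.1 is the entire proof of Theorem 1 and uses no result of the source. Section A.2 treats the bounds and is not needed for the theorem.

### A.1 Point identification of the signed effects

*Proof of Theorem 1.* By Assumption 1, one copy of the latent variables serves for all environments. Every linear combination $Z_e=\alpha X_e+\beta Y_e$ has the form
$$Z_e=L+s_eR\eta,\qquad L=\alpha U+\beta C,\quad R=\alpha+\beta B, \tag{7}$$
with $\eta$ independent of $(L,R)$. The treatment has $(L,R)=(U,1)$ and the outcome has $(L,R)=(C,B)$. Write $\bar L=L-\mathbb EL$ and $m=\mathbb E\eta^4\ge(\mathbb E\eta^2)^2=1$.

**1. The binomial expansion.** Expand the second and fourth powers of $Z_e-\mathbb EZ_e=\bar L+s_eR\eta$. All terms are integrable by Assumption 4, Hölder's inequality and independence. Terms with an odd power of $\eta$ have mean zero. Thus
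$$\operatorname{Var}(Z_e)=\mathbb E\bar L^2+s_e^2\,\mathbb ER^2, \tag{8}$$
and the fourth central moment is $\mathbb E\bar L^4+6s_e^2\,\mathbb E[\bar L^2R^2]+s_e^4\,m\,\mathbb ER^4$. Subtracting three times the square of (8) gives
$$\kappa_4(Z_e)=\kappa_4(L)+6\operatorname{Cov}(\bar L^2,R^2)\,s_e^2+\big\{m\,\mathbb ER^4-3(\mathbb ER^2)^2\big\}s_e^4. \tag{9}$$

For $Z=X$, equation (8) reads $s_e^2=v_e-u_0$. Hence $\operatorname{Var}(Z_e)$ is affine in $v_e$ with slope $\mathbb ER^2$. Taking $Z=Y$ shows that $r_e$ has slope $q$. Taking $Z=X+Y$ shows that $v_e+2c_e+r_e$ has slope $1+2\mu+q$, so $c_e$ has slope $\mu$. This is (C1).

Likewise, (9) is a polynomial of degree at most two in $v_e$, so three distinct values determine it. Its coefficient of $v_e^2$ is the expression in braces. Therefore
$$a_X=m-3,\qquad a_Y=m\,\mathbb EB^4-3q^2,\qquad a_Y-q^2a_X=m\xi,$$
which proves (C2). If $\xi=0$, then $B^2$ equals its mean almost surely, which is (C3a).

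**2. Removing the baseline.** Now assume the hypotheses of (C3b) and let $Z\in\{X,Y\}$. In both cases $L$ is independent of $|R|$. The covariance in (9) then vanishes, leaving $p_Z(v)=\kappa_4(L)+a_Z(v-u_0)^2$, so $b_Z=-2a_Zu_0$. Since $a_Y-q^2a_X=m\xi>0$, some $a_Z$ is nonzero. This proves (4).

Let $g(u)=\mathbb E\cos(u\eta)$, the characteristic function of $\eta$. It is even, so $R\eta$ has characteristic function $F_Z(u)=\mathbb E\,g(|R|u)$. Averaging over $\eta$ first, we get
$$\varphi_{Z,e}(u)=\mathbb E\big[\exp(iuL)\,g(s_e|R|u)\big]=\mathbb E[\exp(iuL)]\;F_Z(s_eu). \tag{10}$$
Because all scales are positive, the absence of zeros for one $e$ implies their absence for every $e$. Because $s_\ell=\varrho s_h$, the finite product in (5) telescopes to $F_Z(s_hu)/F_Z(\varrho^{n+1}s_hu)$. The denominator tends to $F_Z(0)=1$. So $\Psi_Z(u)=F_Z(s_hu)$, as claimed, and in particular
$$\Psi_X(u)=\mathbb E\cos(s_hu\eta),\qquad \Psi_Y(u)=\mathbb E\,\Psi_X(|B|u). \tag{11}$$

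**3. The change of variables.** Both functions in (11) are real. The integrand of $J_X$ lies between $0$ and $\min\{s_h^2/2,\,2/u^2\}$. By dominated convergence it tends to $s_h^2/2>0$ as $u\downarrow0$. Hence $0<J_X<\infty$. By (11), Tonelli's theorem and the substitution $x=|B|u$,
$$J_Y=\mathbb E\int_0^\infty\frac{1-\Psi_X(|B|u)}{u^2}\,du=\mathbb E\big[\,|B|\,J_X\big]=t\,J_X<\infty,$$
where the inner integral is zero when $B=0$. This proves (6).

We have expressed $\mu$, the branch criterion $\xi$, and $t$ in each branch through the observed laws alone. Hence $P$ and $N$ are point identified. □

### A.2 Moment bounds on the signed effects

*Proof of Corollary 2.* The quantities $\mu,q,\xi$ are identified by (C1) and (C2). Hölder's inequality gives
$$q=\mathbb E\big[|B|^{2/3}|B|^{4/3}\big]\le t^{2/3}(\mathbb EB^4)^{1/3},$$
and $\mathbb EB^4=q^2+\xi$. Rearranging gives the bound. If $q^3>\mu^2(q^2+\xi)$, then $t>|\mu|$, so $P,N>0$. □

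**The source's other two theorems.** Representation (7) also gives the source's Theorems 1 and 2, which concern second moments only. Let $\mathcal M$ be the class of models (1) that satisfy Assumption 1 with zero scales allowed, have $\mathbb E[U^2+C^2+B^2]<\infty$, and obey the source's Condition M. Comparing coefficients of $\alpha$ and $\beta$ shows that this condition is equivalent to
$$\mathbb E[R\eta]=0,\qquad \operatorname{Cov}(L,R\eta)=0,\qquad \operatorname{Var}(R\eta)=\mathbb ER^2\qquad\text{for all }\alpha,\beta. \tag{12}$$

**Proposition A.1 (Moment identification and the sharp set).** *Suppose that some model in $\mathcal M$ generates the observed means and covariance matrices, and that two treatment variances differ. Then (2) holds in every such model. Over these models, $t$ ranges exactly over $\{0\}$ if $q=0$, and over $[|\mu|,\sqrt q]\setminus\{0\}$ if $q>0$. The attainable pairs $(P,N)$ are the corresponding points $\big((t+\mu)/2,(t-\mu)/2\big)$.*

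*Proof.* Condition (12) gives $\mathbb EZ_e=\mathbb EL$ and (8), so (2) follows as in step 1. Every slope satisfies $|\mu|\le t\le\sqrt q$, with $t=0$ exactly when $q=0$.

It remains to attain a given $\tau\in[|\mu|,\sqrt q]$ with $\tau>0$. Start from a generating model and keep its scales and its pair $(U,C)$. Redraw $\eta$ and $B$ independently of each other and of $(U,C)$, and reset $A=C-BU$. Take $\eta$ to be a fair sign, and give $B$ the source's three-point law
$$\Pr(B=\pm q/\tau)=\frac{\tau(\tau\pm\mu)}{2q},\qquad \Pr(B=0)=1-\frac{\tau^2}{q}.$$
Then $\mathbb EB=\mu$, $\mathbb EB^2=q$ and $\mathbb E|B|=\tau$. Independence gives (12), so the new model lies in $\mathcal M$. Since $L$, $s_e$ and $\mathbb ER^2$ are unchanged, every $Z_e$ keeps its mean and variance. The observed means and covariance matrices are therefore preserved. □
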